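# When Do Margins Make All Unimodal Problems of Polynomial Range Easy for the UMDA?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Tang, Chen, and Yao gave a unimodal problem that is hard for the univariate marginal distribution algorithm (UMDA) but becomes easy once margins keep the marginal probabilities away from 0 and 1. We ask whether margins can do this for all unimodal problems on $n$ bits with polynomially many fitness values. We consider truncation selection of $M\ge2$ out of polynomially many individuals $N$. First, the margins in use cannot. A unimodal problem with at most $2n$ values defeats the margin $1/M$ for every $M$, and the margin $1/n$ whenever $M=\omega(\log n)$. Second, if $M$ and $N-M$ are both $\omega(\log^6n)$, a problem of this kind, depending on $N$ and $M$, defeats every margin with overwhelming probability. Third, for fixed $\varepsilon\in(0,2]$, a single such problem needs $\exp(\Omega(n^{\varepsilon/8}))$ generations with probability at least $1/(2N)$, for every margin and all $M\ge n^\varepsilon$ with $M/N$ bounded away from 0 and 1. Finally, if $M=O(\log n)$ and $N$ is super-polylogarithmic, a sufficiently small inverse-polynomial margin does make all these problems easy. The results for arbitrary margins rest on a restoring force that is produced by the sampling errors of truncation selection.

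**Index Terms**—Computational time complexity, estimation of distribution algorithms, first hitting time, genetic drift, margins, unimodal functions.

## I. INTRODUCTION

The univariate marginal distribution algorithm (UMDA) [14] is one of the simplest estimation of distribution algorithms (EDAs). It samples $N$ bit strings from a product distribution and takes the bit frequencies of the best $M$ as its next distribution. A frequency that reaches 0 or 1 stays there, so the frequencies are usually confined to an interval $[\rho,1-\rho]$. The number $\rho$ is the *margin*.

Chen *et al.* [2] proved that margins can decide whether a problem is solved. With large populations, the UMDA without margins almost never finds the optimum of their unimodal problem BVLEADINGONES, while with $\rho=1/M$ it does so in $O(n)$ generations. The margin keeps one improving bit flip available. On a unimodal problem every non-optimal point has such a flip, which suggests the following question.

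> *Is there a margin with which the UMDA efficiently solves every unimodal problem that has polynomially many fitness values?*

The restriction on the values is needed, since general unimodal problems are hard for all black-box algorithms [9]. With this restriction, every unimodal problem is solved in expected polynomial time by the (1+1) evolutionary algorithm (EA), and by suitably parameterized max-min ant systems [16]. The same holds for the $(1,\lambda)$ EA with enough offspring [18], which is the UMDA with $M=1$ and $\rho=1/n$.

For larger $M$, polynomial bounds are known on particular unimodal problems, such as ONEMAX [20], LEADINGONES [4], [6], and BINVAL [4]. The exponential lower bounds that we know for the UMDA with margins on problems easy for EAs depend on unfavorable parameters. Lehre and Nguyen [12] proved one for LEADINGONES with $\rho=1/n$, but it requires low selection pressure. They proved another for a deceptive multimodal problem [13], and Doerr and Krejca [7] showed that it disappears with suitable larger populations. For the compact genetic algorithm, Neumann *et al.* [17] gave experimental and partial theoretical evidence that the multimodal CLIFF problem is hard for all parameter values. To our knowledge, the question above has not been studied.

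We answer it up to a polylogarithmic gap in $M$. Let $N$ be polynomial and at least $\max\{2M,n^\varepsilon\}$ for a constant $\varepsilon>0$. Then *a suitable margin exists if $M=O(\log n)$, and none exists if $M=\omega(\log^6n)$* (Corollary 1). The margin $1/M$ is never suitable, and the margin $1/n$ is not suitable once $M=\omega(\log n)$ (Theorem 2). Moreover, one unimodal problem, which the (1+1) EA solves in expected time $O(n^2)$, is EDA-hard in the sense of [2] for all margins and all polynomial population sizes considered there (Theorem 4).

Our hard problems hide the improving bit behind parities of other bits. A hill climber sees fixed parities, whereas the UMDA sees noise as long as its distribution retains enough entropy. The usual margins supply this entropy. With very small margins, genetic drift removes it, because a neutral frequency reaches a boundary in $O(M)$ expected generations [8]. The main step is to prevent this. We arrange that the number of good individuals is sometimes a little below $M$ and sometimes a little above. Filling the vacancies pushes the frequencies up, removing the surplus pushes them down, and the two effects have a stable balance at $1/2$. The balance is lost if that number is replaced by its mean, as in a de-randomized model.

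Several ingredients have precedents. Parity functions were proposed as hard problems for linkage-learning EDAs in [3], and experiments in [1] found the benchmark version easy for the compact genetic algorithm. The use of linear codes to obtain nearly unbiased parities is standard (cf. [15]), as are exponential potential functions [11]. That competition for a fixed number of places makes selection frequency dependent is known in population genetics as soft selection [19].

Section II defines the algorithm and the hardness measures, and Section III introduces the problems. Section IV treats small populations, Section V the usual margins, and Section VI arbitrary margins. Section VII concludes the paper.

## II. THE UMDA WITH MARGINS AND ITS TIME COMPLEXITY

### A. The Algorithm

Table I shows the algorithm. Throughout, $2\le M<N$ and $0\le\rho\le1/2$. We call $p_t$ the *model* and its entries *frequencies*.

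**TABLE I. The UMDA with truncation selection and margin $\rho$**

| Step | Action |
|---|---|
| 0 | Set $p_{0,i}=1/2$ for $i=1,\dots,n$. Repeat Steps 1–4 for $t=0,1,\dots$ |
| 1 | Sample a population $\xi_{t+1}$ of $N$ independent individuals from the product distribution $p_t$. |
| 2 | Select the best $M$, breaking ties by independent uniform labels in $[0,1]$. |
| 3 | Let $p_{t+1,i}$ be the fraction of selected individuals whose $i$th bit is 1. |
| 4 | Clip every $p_{t+1,i}$ to $[\rho,1-\rho]$. |

### B. Problem Hardness and Universal Parameters

A function on $\{0,1\}^n$ is *unimodal* if every point but one, the optimum, has a strictly better Hamming neighbor. The first hitting time (FHT) $\tau$ is the least $t$ for which $\xi_{t+1}$ contains the optimum. A probability is *overwhelming* if it is $1-n^{-\omega(1)}$. Following [2], a problem is *EDA-easy* if $\tau$ is polynomial with overwhelming probability. It is *EDA-hard* if $\tau$ is super-polynomial with at least inverse-polynomial probability.

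*Definition 1:* A parameter setting $(N(n),M(n),\rho(n))$ with polynomial $N$ is *universal* if it makes every unimodal problem with polynomially many fitness values EDA-easy.

## III. A GENERAL APPROACH TO HIDING IMPROVEMENTS

### A. The MASKEDLEADINGONES Problem

Matrix operations are over $\mathrm{GF}(2)$. We write $|s|$ for the number of ones in $s$ and $\mathrm{LO}(s)$ for the number of leading ones.

*Lemma 1:* For every $m\ge100$ there is a matrix $H_m$ with $2\lfloor m/100\rfloor$ rows and $m$ columns in which every nonempty sum of distinct rows has between $m/4$ and $3m/4$ ones.

*Proof:* By Hoeffding's inequality, a uniformly random matrix fails with probability at most $2^{m/50}\cdot2e^{-m/8}<1$. ∎

Let $n\ge400$, $m=\lfloor n/4\rfloor$, and $\ell=\lfloor m/100\rfloor$, and let $H$ consist of the first $\ell$ rows of $H_m$. Given integers $R,k\ge0$ with $2R+k\le m$, split an individual as $s=(w,x,u,v,y,z)$. The first five parts have lengths $2R,k,m,m,\ell$, so $z$ has length at least $\ell$. We call $x$ the *key* and $u,v$ the *pads*.

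An instance is given by two maps. The first is an arbitrary $h:\{0,1\}^k\to\{0,1\}^\ell$. The second is a function $g(w,x)\in\{-R,\dots,3\}$ such that every point with $g<0$ has a neighbor with larger $g$. Put

$$L=\mathrm{LO}\big(y\oplus h(x)\oplus Hu\oplus Hv\big),$$

and define MASKEDLEADINGONES by

$$\mathrm{MLO}(s)=\begin{cases}g,& z\ne1\cdots1,\ g<0\\ \ell g+L,& z\ne1\cdots1,\ g\ge0,\ L<\ell\\ 4\ell+\mathrm{LO}(z),& z\ne1\cdots1,\ g\ge0,\ L=\ell\\ 2n+|s|,& z=1\cdots1.\end{cases}\tag{1}$$

The simplest instance has $R=k=0$, $g=0$, and $h=0$.

*Lemma 2:* Every instance of MLO is unimodal with optimum $1^n$ and has at most $2n$ values. The (1+1) EA solves it in expected time $O(n^2)$.

*Proof:* In the four cases of (1), an improvement is obtained by increasing $g$, flipping $y_{L+1}$, flipping the first zero of $z$, and flipping any zero, respectively. There are at most $R+4\ell+n+1\le2n$ values. The (1+1) EA leaves each non-optimal value with probability at least $1/(en)$ per step. ∎

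### B. Tools for the Analysis

For $1\le j\le\ell$, define a simplified function $f_j$. It equals $g$ if $g<0$, and $\ell g+\min\{L,j-1\}$ otherwise.

*Lemma 3:* Let $P$ be the probability that the run on $f_j$ samples an individual with $L\ge j$ from one of $p_0,\dots,p_{T-1}$. Then on MLO we have $\mathbb P(\tau<T)\le P+TN2^{-\ell}$.

*Proof:* Driven by the same random numbers, the two runs agree until an individual with $L\ge j$ or $z=1\cdots1$ is sampled. The optimum is such an individual. Since $f_j$ ignores $z$, symmetry shows that the $z$-part of every individual in the run on $f_j$ is uniformly distributed. ∎

*Lemma 4:* If $X$ is binomial with variance $\varsigma^2\ge1/2$, then $\varsigma/5\le\mathbb E(\mathbb EX-X)_+\le\varsigma/2$.

*Proof:* Let $Y=X-\mathbb EX$. The quantity equals $\mathbb E|Y|/2\le\varsigma/2$. We have $\mathbb EY^4\le3\varsigma^4+\varsigma^2\le5\varsigma^4$, so Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\varsigma/\sqrt5$. ∎

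We also use the usual Chernoff, Hoeffding, and Bernstein inequalities [5]. In particular, a binomial $X$ satisfies

$$\mathbb P(X\ge r)\le2^{-r}\qquad\text{for }r\ge6\,\mathbb EX.\tag{2}$$

Distances between distributions are total variation distances.

## IV. WORST CASE ANALYSIS OF UMDA WITH FEW SELECTED INDIVIDUALS

When $M$ is small, no fitness function can keep many frequencies away from a small margin. The UMDA then behaves like a hill climber.

*Theorem 1:* Let $M=O(\log n)$ and $N=(\log n)^{\omega(1)}$, and let $N$ and $1/\rho$ be polynomial. Suppose that $2^MN\rho\le n^{-1-\varepsilon}$ for a constant $\varepsilon>0$. On every unimodal problem with a polynomial number $d$ of values, $\tau=O(d\rho^{-1}\log^2n)$ with overwhelming probability. Hence the setting is universal.

*Proof:* Call a position *open* at time $t\ge1$ if the individuals selected from $\xi_t$ disagree there, and *closed* otherwise. At time 0 all positions are open. Let $S_t$ count the open positions.

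Condition on the fitness and label of the $(M+1)$th best individual. The selected individuals, in random order, are then independent and identically distributed. They therefore agree at any prescribed position with probability at least $q=2^{1-M}$.

Let $A$ be the total number of minority bits sampled at closed positions. It is dominated by $\mathrm{Bin}(Nn,\rho)$. With $\varphi=n^\varepsilon/4$, which is at least 2 for large $n$,

$$\mathbb E\varphi^A\le e^{Nn\rho\varphi}\le e^{q/8}\le1+q/4.$$

If $S_t\ge1$, let $I$ indicate that the first open position closes. Then $S_{t+1}\le S_t+A-I$ and $\varphi^{A-I}\le\varphi^A-I/2$. If $S_t=0$, then $S_{t+1}\le A$. In both cases

$$\mathbb E[\varphi^{S_{t+1}}\mid\text{past}]\le(1-q/4)\varphi^{S_t}+q/2.$$

Consequently $\mathbb E\varphi^{S_t}\le3$ for all $t\ge t_0=\lceil4n\ln\varphi/q\rceil$, and $t_0=O(1/\rho)$. Put $r=\lfloor\ln N/(2\ln M)\rfloor$, which tends to infinity. For $t\ge t_0$ we get $\mathbb P(S_t>r)\le3\varphi^{-r}=n^{-\omega(1)}$.

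Suppose that $S_t\le r$. The best individual of $\xi_t$ has the majority value at each closed position, and both values have probability at least $1/M$ at each open position. One sample thus reproduces this individual with probability at least $M^{-r}(1-\rho)^n\ge1/(2\sqrt N)$. It produces any given neighbor with probability at least $\rho/(2\sqrt N)$. So the best fitness decreases with probability at most $e^{-\sqrt N/2}=n^{-\omega(1)}$. Unless it is optimal, it increases with probability at least $1-e^{-\rho\sqrt N/2}\ge\rho$.

Consider $d$ consecutive blocks of $\lceil\rho^{-1}\ln^2n\rceil$ generations after $t_0$. With overwhelming probability, $S_t\le r$ throughout, the best fitness never decreases, and it increases in every block until the optimum is found. It cannot increase $d$ times. ∎

## V. ANALYSIS OF UMDA WITH THE USUAL MARGINS

A frequency is *neutral* if it starts at $1/2$ and moves from $p$ to $\mathrm{Bin}(M,p)/M$, clipped to $[\rho,1-\rho]$. Put

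$$\theta=\min\Big\{M\rho,\ \frac1{1+\ln M}\Big\}.$$

*Lemma 5:* A neutral frequency satisfies $\mathbb E|1-2p_t|\le1-\theta/101$ for every $t$.

The proof is in the Appendix.

*Theorem 2:* There is an absolute constant $c>0$ such that, on every instance of MLO and for $N\le e^{c\theta n}$,

$$\mathbb P(\tau\le e^{c\theta n})\le e^{-c\theta n}.$$

In particular, for polynomial $N$ the following hold with overwhelming probability.

1) If $\rho=1/M$, then $\tau\ge\exp(\Omega(n/\log M))$.
2) If $\rho=1/n$ and $M=\omega(\log n)$, then $\tau\ge\exp(\Omega(\min\{M,n/\log M\}))$.

*Proof:* The idea is that each pad shields the other from selection. Since $N\ge3$, the hypothesis gives $\theta n\ge1/c$. Let $j=\lfloor\theta m/1000\rfloor$, which lies between 1 and $\ell$ for small $c$, and consider the run on $f_j$.

For a frequency vector $p$ of a pad, let $\Phi(p)$ be the distance between the first $j$ bits of $Hu$, with $u$ sampled from $p$, and a uniform word. Fourier inversion gives

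$$\Phi(p)\le\sum_S\prod_{i\in S}|1-2p_i|,$$

where $S$ ranges over the supports of the nonempty sums of the first $j$ rows of $H$. For a vector $\tilde p_t$ of independent neutral frequencies, Lemmas 1 and 5 give $\mathbb E\Phi(\tilde p_t)\le2^je^{-\theta m/404}\le4^{-j}$. Hence

$$\mathbb P\big(\Phi(\tilde p_t)>2^{-j}\big)\le2^{-j}.\tag{3}$$

Let $\zeta$ be the first time at which one of the two actual pads has $\Phi>2^{-j}$. If $t<\zeta$, replacing the first $j$ bits of $Hv$ in all $N$ individuals by independent uniform words changes their joint law by at most $N2^{-j}$. After this replacement, the fitness values are independent of the $u$-parts. So, given the past, the transition of the frequencies of $u$ is within distance $N2^{-j}$ of the transition of $m$ independent neutral frequencies.

We can therefore couple these frequencies, step by step, with a process $\tilde p_t$ so that they agree up to and including time $\min\{\zeta,T\}$, except with probability $TN2^{-j}$. By (3), the probability that $\zeta<T$ and $u$ is responsible is at most $T(N+1)2^{-j}$. A separate coupling gives the same bound for $v$.

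Before $\zeta$, each individual has $L\ge j$ with probability at most $2\cdot2^{-j}$. Lemma 3 now yields $\mathbb P(\tau<T)\le6TN2^{-j}$. As $j\ge\theta n/5000-1$, the claim follows for small $c$. ∎

## VI. ANALYSIS OF UMDA WITH ARBITRARY MARGINS

Theorem 2 does not apply to very small margins, and Theorem 1 shows that these can work. We now show that they fail for large populations, because selection itself can preserve the entropy of the key.

### A. A Restoring Force Produced by Sampling Errors

Let $\sigma^2=M(N-M)/N$, so that $\frac12\min\{M,N-M\}\le\sigma^2\le\min\{M,N-M\}$. From now on $j=\lfloor k/100\rfloor$. We assume that $k$ exceeds a sufficiently large absolute constant and that

$$\sigma\ge k^3,\qquad N\le2^{j/2}.\tag{4}$$

The word $H_kx$ has $2j$ bits. Let $U(x)\in[0,1)$ be its first half, read as a binary fraction. Let $h(x)$ be its second half, followed by $\ell-j$ zeros. Write $\chi_i=2x_i-1$ and

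$$W_1=\prod_{i=1}^k\Big(1+\frac{\chi_i}k\Big),\qquad W_2=\prod_{i=1}^k\Big(1+\frac{\chi_i}{2k}\Big).$$

Both products depend only on $|x|$ and lie in $[1/4,3]$. For $\alpha\in[0,1]$, divide $[0,1)$ into consecutive intervals of lengths

$$q_0=(1-\alpha)\Big(1-\frac{W_1}4\Big),\quad q_1=(1-\alpha)\frac{W_1}4,\quad q_2=\alpha\frac{W_2}4,\quad q_3=\alpha\Big(1-\frac{W_2}4\Big).\tag{5}$$

The *class* $C_\alpha(x)\in\{0,1,2,3\}$ is the index of the interval containing $U(x)$.

Let $\mu_i=\mathbb E\chi_i$ under the current model. We call the model *central* if $|\mu_i|\le1/2$ for all key positions $i$.

*Lemma 6:* Under a central model and for each $i$, the law of $(x_i,|x|,H_kx)$ is within distance $2^{-j}$ of the law obtained by replacing $H_kx$ with an independent uniform word.

*Proof:* Let $S$ be the support of a nonempty sum of rows of $H_k$, let $\psi_S=\prod_{l\in S}(-1)^{x_l}$, and let $b\in\{0,1\}$. For real $\phi$, the expectation $\mathbb E[\mathbf 1(x_i=b)e^{\mathrm i\phi|x|}\psi_S]$ is a product of one factor per position, each of modulus at most 1. A position $l\ne i$ with frequency $p$ contributes squared modulus

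$$1-2p(1-p)(1+\cos\phi)\ \text{ if }l\in S,\qquad 1-2p(1-p)(1-\cos\phi)\ \text{ if }l\notin S.$$

Both $S$ and its complement have at least $k/4$ elements, and $2p(1-p)\ge3/8$. Whatever the sign of $\cos\phi$, the product thus has modulus at most $B=(5/8)^{k/8-1/2}$. Integration against $e^{-\mathrm ir\phi}$ gives $|\mathbb E[\mathbf 1(x_i=b,|x|=r)\psi_S]|\le B$ for every $r$.

By Fourier inversion on $\{0,1\}^{2j}$, the two laws differ by at most $B$ at each of the $2(k+1)4^j$ outcomes. Finally, $(k+1)4^jB\le2^{-j}$ for large $k$, because $B\le2e^{-0.058k}$ and $8^j\le e^{0.021k}$. ∎

In particular, under a central model each individual satisfies

$$\mathbb P(L\ge j)\le2\cdot2^{-j}.\tag{6}$$

Define an *ideal* individual by replacing $U(x)$ with an independent uniform real in $[0,1)$, and the first $j$ bits of $h(x)$ with an independent uniform word. Given $x$, its class has law (5), and $\min\{L,j-1\}$ is independent of $w$, $x$, and the class.

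Rounding a uniform real to $j$ bits changes the class with probability at most $3\cdot2^{-j}$. Hence, under a central model and for fixed $i$, the $N$ actual individuals can be coupled with $N$ independent ideal ones that have the same $w$, $x_i$, class, and $\min\{L,j-1\}$. The coupling fails with probability at most $4N2^{-j}\le4\cdot2^{-j/2}$. This remains true if $\alpha$ depends on $w$.

Since $q_2+q_3=\alpha$ for every $x$, the number $X$ of ideal individuals in classes 2 and 3 is $\mathrm{Bin}(N,\alpha)$. The expected number of vacancies is $a(\alpha)=\mathbb E(M-X)_+$, and the expected surplus is $\mathbb E(X-M)_+=a(\alpha)+N\alpha-M$. The function $a(\cdot)$ is non-increasing and $N$-Lipschitz, with $a(1)=0$. So there is a unique $\alpha^*\in(M/N,1)$ with $N\alpha^*-M=a(\alpha^*)$. Write $a=a(\alpha^*)$. Then $a(M/N)-a\le a\le a(M/N)$, and Lemma 4 shows that for $\alpha=\alpha^*$

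$$\mathbb E(M-X)_+=a,\qquad\mathbb E(X-M)_+=2a,\qquad\sigma/10\le a\le\sigma/2.\tag{7}$$

For use in Section VI-B, we let a few individuals have other fitness values. Call an individual *regular* if $f_j(s)=\ell C_{\alpha^*}(x)+\min\{L,j-1\}$. Call a model *admissible* if it is central and, with probability at least $1-2^{-j}$, all but at most $\sigma/(1000k^2)$ of the $N$ individuals sampled from it are regular.

*Lemma 7:* Consider a run on $f_j$ with the above $h$ and any $g$ and $\rho$. Suppose that all $|\mu_i|\le1/4$ at time $t_0$, and let $\zeta\ge t_0$ be the first time at which the model is not admissible. With $\lambda=k/25000$, for every integer $T\ge1$,

$$\mathbb P(\zeta\le t_0+T\text{ and }p_\zeta\text{ is not central})\le8kTe^{-\lambda/4}.$$

*Proof:* Fix an admissible model and a key position $i$, and write $\mu=\mu_i$. We first study a generation of ideal individuals that are all given the regular fitness.

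*Step 1: The expected change.* Given the classes and the ranking, the signs $\chi_i$ of the individuals are independent, with means that depend only on the class. By (5), the means in classes 1 and 2 are

$$\frac{\mathbb E[\chi_iW_1]}{\mathbb EW_1}=\mu+\frac{1-\mu^2}{k+\mu},\qquad\frac{\mathbb E[\chi_iW_2]}{\mathbb EW_2}=\mu+\frac{1-\mu^2}{2k+\mu}.$$

Define $Y$ as the sum of the signs in classes 2 and 3, plus the signs of the best $(M-X)_+$ members of class 1, minus the signs of the worst $(X-M)_+$ members of class 2. If a class has too few members, supply extra independent signs with the mean of that class. When no extra signs are needed, $Y$ is the sum of the selected signs.

Membership in the union of classes 2 and 3 is independent of $x$, so the first sum has mean $N\alpha^*\mu=(M+a)\mu$. By (7),

$$\mathbb EY-M\mu=a\,\frac{1-\mu^2}{k+\mu}-2a\,\frac{1-\mu^2}{2k+\mu}=-\frac{a(1-\mu^2)}{(k+\mu)(2k+\mu)}\,\mu.\tag{8}$$

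This is the restoring force. The coefficient of $-\mu$ is at least $a/(4k^2)\ge\sigma/(40k^2)$.

*Step 2: The fluctuations.* Let $S$ be the sum of $\chi_i-\mu$ over classes 2 and 3. Then $|Y-M\mu|\le|S|+2|X-M|$. Here $S$ is a sum of $N$ independent centered variables bounded by 2, with total variance at most $N\alpha^*\le2M$. Also $\mathrm{Var}\,X\le\sigma^2+a\le2\sigma^2$. Hence

$$\mathbb E(Y-M\mu)^2\le4M+8(2\sigma^2+a^2)\le22M.$$

Both $N\alpha^*$ and $N(1-\alpha^*)$ are at least $\sigma^2/2$, so classes 1 and 2 each have expected size at least $\sigma^2/32$. By Bernstein's inequality and (4), with probability $1-e^{-\Omega(k^4)}$ both classes have at least $\sigma^2/64$ members, $|X-M|\le\sigma^2/(8k)$, and $|S|\le M/(4k)$. On this event no extra signs are needed, and $|Y-M\mu|\le M/(2k)$.

*Step 3: The actual generation.* Couple the ideal individuals with the actual ones. Changing the fitness of one individual exchanges at most one selected individual, and so changes the selected sum by at most 2. There are thus an event $\mathcal B$ of probability at most $6\cdot2^{-j/2}$ and a variable $\Gamma$ with $|\Gamma|\le\sigma/(500k^2)$ with the following property. Outside $\mathcal B$, the new mean before clipping is $\mu+\Delta$, where

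$$\Delta=(Y+\Gamma)/M-\mu\quad\text{and}\quad|\Delta|\le1/k.$$

On $\mathcal B$ we set $\Gamma=0$ and define $\Delta$ by the same formula. Steps 1 and 2 and (4) give

$$\mathbb E\Delta^2\le\frac{50}M,\qquad\text{and}\qquad\operatorname{sgn}(\mu)\,\mathbb E\Delta\le-\frac k{250M}\ \text{ if }|\mu|\ge\frac14.\tag{9}$$

*Step 4: The potential.* Put

$$Q=(1+\lambda^2\Delta^2)\cosh\lambda\mu+\lambda\Delta\sinh\lambda\mu.$$

This is always positive. Outside $\mathcal B$ it is at least $\cosh\lambda(\mu+\Delta)$, because $e^r\le1+r+r^2$ for $|r|\le1$. Clipping only moves the mean toward 0. So the new mean $\mu'$ satisfies

$$\mathbb E\cosh\lambda\mu'\le\mathbb EQ+e^\lambda\,\mathbb P(\mathcal B)\le\mathbb EQ+1.$$

If $|\mu|\ge1/4$, then $|\tanh\lambda\mu|\ge1/2$, and (9) gives

$$\mathbb EQ\le\Big(1+\frac{50\lambda^2}M-\frac{\lambda k}{500M}\Big)\cosh\lambda\mu=\cosh\lambda\mu.$$

If $|\mu|<1/4$, then $\mathbb EQ\le2\cosh(\lambda/4)$, since $M\ge k^6$.

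Before $\zeta$, the potential $\cosh\lambda\mu_i$ therefore grows by at most $3\cosh(\lambda/4)$ per generation in expectation. At time $\min\{\zeta,t_0+T\}$ its mean is at most $4T\cosh(\lambda/4)$. By Markov's inequality, it exceeds $\cosh(\lambda/2)$ with probability at most $8Te^{-\lambda/4}$. A union bound over $i$ finishes the proof. ∎

Equation (8) needs vacancies and surpluses both to occur. If $X$ is replaced by its mean $M+a$, there are no vacancies. The right-hand side then becomes $-a(1-\mu^2)/(2k+\mu)$, which has no zero in $(-1,1)$.

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Given $N$ and $M$, let $k=\lfloor\min\{\sigma^{1/3},n/4\}\rfloor$, and suppose that $k\ge C\ln N$. Then some instance of MLO satisfies

$$\mathbb P(\tau\le e^{ck})\le e^{-ck}\qquad\text{for every }\rho\in[0,1/2].$$

*Proof:* For large $C$, the number $k$ is large and (4) holds. Take $R=0$, the above $h$, and $g=C_{\alpha^*}$. All individuals are regular, so every central model is admissible. Lemmas 3 and 7 and (6) give

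$$\mathbb P(\tau<T)\le8kTe^{-\lambda/4}+3TN2^{-j}=Te^{-\Omega(k)}.\qquad∎$$

*Corollary 1:* Let $N$ be polynomial.

1) If $M=O(\log n)$ and $N=(\log n)^{\omega(1)}$, the margin $\rho=1/(2^MNn^2)$ gives a universal setting.
2) If $\min\{M,N-M\}=\omega(\log^6n)$, no margin gives a universal setting.

*Proof:* Apply Theorems 1 and 3 and Lemma 2. ∎

### B. One Problem for All Margins and a Range of Population Sizes

The instance in Theorem 3 is tuned to $N$ and $M$ through $\alpha^*$. We remove this tuning by letting the algorithm choose $\alpha$ at random and then become unable to revise the choice.

Fix $\varepsilon\in(0,2]$ and, for large $n$, put

$$k=\lfloor n^{\varepsilon/8}\rfloor,\qquad J=\lceil\ln^2n\rceil,\qquad K=\lceil\ln^3n\rceil,\qquad R=\lceil\ln^8n\rceil.$$

View $w$ as $R$ pairs $(w_{2i-1},w_{2i})$, and call a pair *equal* if its two bits agree. Let $D(w)$ be the number of leading equal pairs, and let $\alpha(w)=\sum_{i\le J}w_{2i}2^{-i}$. Define $\mathrm{MLO}_\varepsilon$ by the map $h$ of Section VI-A and

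$$g(w,x)=\begin{cases}D(w)-R,&D(w)<R\\ C_{\alpha(w)}(x),&D(w)=R.\end{cases}$$

This is a valid instance, since flipping a bit of the first unequal pair increases $g$.

*Theorem 4:* Let $N$ be polynomial, $M\ge n^\varepsilon$, and $\beta_0\le M/N\le1-\beta_0$ for a constant $\beta_0>0$. There is a constant $c>0$ such that, for large $n$ and every $\rho\in[0,1/2]$, the FHT on $\mathrm{MLO}_\varepsilon$ satisfies

$$\mathbb P\big(\tau\ge\exp(cn^{\varepsilon/8})\big)\ge\frac1{2N}.$$

Thus $\mathrm{MLO}_\varepsilon$ is EDA-hard, and its expected FHT is $\exp(\Omega(n^{\varepsilon/8}))$.

Theorem 2 covers $\rho\ge1/M$. In the rest of this section we assume $\rho<1/M$ and the hypotheses of Theorem 4. Then $\sigma=\Theta(\sqrt M)=\Omega(k^4)$, so (4) holds.

We use two runs, one on $f_j$ and one with $D$ itself as the fitness. A pair is *settled* at $b\in\{0,1\}$ if both its frequencies are within $k/M$ of $b$. Let $\delta_i$ be the difference between the two frequencies of pair $i$.

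*Lemma 8:* In either run, suppose that pairs $1,\dots,i$ are settled. With probability at least $1-2^{1-k}$, at most $Z=12Rk/\beta_0$ individuals deviate from the settled values, and the pairs are settled at the same values in the next model.

*Proof:* The expected number of deviating individuals is at most $2RkN/M\le Z/6$. The expected number that deviate in both bits of one of these pairs is at most $NRk^2/M^2=o(1)$. By (2), these numbers are at most $Z$ and $k$ with the stated probability. As $N-Z\ge M$, every selected individual then has $D\ge i$. Such an individual can deviate in a pair only by deviating in both bits, so at most $k$ selected individuals deviate. Clipping does no harm because $\rho<k/M$. ∎

*Lemma 9:* Let $i_0=0$ for the run on $D$ and $i_0=J$ for the run on $f_j$.

1) For $i>i_0$, the expected increase of $|\delta_i|$ in one generation is at most $M^{-1/2}$.
2) Start from any model in which pairs $1,\dots,i_0$ are settled and $|\delta_i|\le M^{-1/4}$ for all $i>i_0$. With probability $1-o(1)$, uniformly in this model, each pair $i$ is settled at one fixed value from $(i-i_0)_+K$ until $RK$ generations after the start.

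The proof is in the Appendix.

*Proof of Theorem 4:* The proof has three stages.

*Stage 1: Choosing $\alpha$.* Consider the run on $D$ up to time $t_1=JK$. Let $F$ be the largest value of $D$ sampled before a given generation, with $F=0$ initially. Pairs $i\ge F+2$ have not affected any fitness value. Given $F$, the law of the history is therefore invariant under complementing $w_{2i}$ throughout, for any such $i$. So the next generation contains an individual with $D\ge F+1+J$ with probability at most $N2^{-J}=n^{-\omega(1)}$. Since $t_1(J+1)<R$, with probability $1-o(1)$ no individual in $\xi_1,\dots,\xi_{t_1}$ has $D=R$.

Let $\mathcal E$ be the event that this holds and that, at time $t_1$, the first $J$ pairs are settled and all $|\delta_i|\le M^{-1/4}$. By Lemma 9 and Markov's inequality, $\mathbb P(\mathcal E)=1-o(1)$. Complementing both bits of a pair preserves $D$, the law of the run, and $\mathcal E$. Given $\mathcal E$, the first $J$ settled values are thus uniformly distributed. At least $2^J/N-1$ of the $2^J$ choices encode a number $\alpha$ with

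$$|\alpha-\alpha^*|\le1/N.\tag{10}$$

The runs on $D$ and $f_j$ agree until an individual with $D=R$ appears. Hence $\mathcal E$ and (10) hold in the run on $f_j$ with probability at least $(1-o(1))/N$. From now on we consider this run.

*Stage 2: Settling the other pairs.* Conditionally on the outcome of Stage 1, Lemma 9 shows that with probability $1-o(1)$ all pairs are settled at time $t_2=t_1+RK$, and (10) still holds.

The key has barely moved by then. To see this, take any central model and an ideal generation with $\alpha=\alpha(w)$, and condition on all $w$-parts, all classes, and the ranking. Flipping $x_i$ changes each nonzero length in (5) by a factor $1+O(1/k)$. The selected signs $\chi_i$ are therefore independent with means $\mu_i+O(1/k)$. By Hoeffding's inequality and the coupling, every actual $\mu_i$ changes by $O(1/k)$, except with probability $e^{-\Omega(k)}$. As $t_2=o(k)$, all $|\mu_i|$ stay below $1/4$ up to time $t_2$, except with unconditional probability $e^{-\Omega(k)}=o(1/N)$.

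*Stage 3: Remaining trapped.* Consider a central model in which all pairs are settled and (10) holds. An individual is regular unless it deviates from the settled values or has $C_\alpha(x)\ne C_{\alpha^*}(x)$. Each of the three dividing points in (5) moves by at most $1/N$ between $\alpha$ and $\alpha^*$. By Lemma 6, the second event thus has probability at most $3/N+O(2^{-j})\le4/N$.

By (2) and Lemma 8, with probability at least $1-3\cdot2^{-k}$ at most $Z+k=o(\sigma/k^2)$ individuals are not regular. So the model is admissible.

Lemmas 7 and 8 now show that the model stays central, with all pairs settled at the same values, for $T$ further generations, except with probability $8kTe^{-\lambda/4}+T2^{1-k}$. Combining the three stages with (6) and Lemma 3 gives

$$\mathbb P(\tau\ge T)\ge\frac{1-o(1)}N-Te^{-\Omega(k)}.$$

Take $T=\lceil\exp(cn^{\varepsilon/8})\rceil$ with $c$ small. ∎

## VII. CONCLUSION

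We asked whether the benefit of margins found in [2] extends to all unimodal problems with polynomially many values. For polynomial $N\ge\max\{2M,n^\varepsilon\}$, some margin achieves this when $M=O(\log n)$, and none does when $M=\omega(\log^6n)$. Large populations are usually recommended because they suppress genetic drift. On our problems drift would help, by removing the variation that hides the improving bit. In a large population, the sampling errors of truncation selection can preserve that variation.

Three questions remain. The first is where between $\log n$ and $\log^6n$ the transition lies. The second is whether the margin $1/n$ can be universal for $2\le M=O(\log n)$. The third is whether one problem can defeat all margins and all population sizes of Theorem 4 with probability close to 1. For very small margins, that theorem does not exclude success by restarts, whereas Theorem 3 excludes it for fixed $N$ and $M$.

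## APPENDIX

*Proof of Lemma 5.* We may assume $\rho>0$. For $1\le r\le M/2$, the derivative of $\mathbb P(r\le\mathrm{Bin}(M,p)\le M-r)$ with respect to $p$ is

$$M\binom{M-1}{r-1}\Big(p^{r-1}(1-p)^{M-r}-p^{M-r}(1-p)^{r-1}\Big),$$

which is nonnegative for $p\le1/2$. Hence the chain $\min\{p_t,1-p_t\}$ is stochastically increasing in its initial state and in the margin. It starts at its largest state. So it suffices to prove the bound for a stationary chain with margin $\rho_0=\theta/M\le\min\{\rho,1/M\}$.

Let $X$ be the stationary frequency before clipping, $p$ its clipped value, and $X'$ the next frequency before clipping. Put $\pi=\mathbb P(X\in\{0,1\})$. Outside this event, $p=X$. We bound $\pi$ using the entropy $\mathcal H(r)=-r\ln r-(1-r)\ln(1-r)$, which is the classical potential for Wright–Fisher absorption times [10].

Suppose that $0<X\le1/2$. The expected loss of entropy equals the expected Kullback–Leibler divergence $\mathrm{KL}(X'\|X)$, and $\mathrm{KL}(X'\|X)\ge(X-X')_+^2/(2X)$. By Jensen's inequality and Lemma 4, the loss is at least

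$$\frac1{2X}\cdot\frac{X(1-X)}{25M}\ge\frac1{100M}.$$

Suppose instead that $X=0$. Since $\mathcal H(r)\le r(1+\ln M)$ for $r\ge1/M$, the expected gain is at most $\rho_0(1+\ln M)\le1/M$. The other cases are symmetric. Stationarity gives $(1-\pi)/100\le\pi$, so $\pi\ge1/101$.

Let $V=\mathbb E[p(1-p)]$. Sampling reduces this quantity by $V/M$, and clipping increases it by $\pi\rho_0(1-\rho_0)$. Hence $V=M\pi\rho_0(1-\rho_0)\ge\theta/202$. The lemma follows from $|1-2p|\le1-2p(1-p)$. ∎

*Proof of Lemma 9.* Fix $i>i_0$, and let $p,\bar p$ be the frequencies of pair $i$. Put $\delta=p-\bar p$ and $\nu=p+\bar p-1$. The pair is equal with probability $\eta=(1+\nu^2-\delta^2)/2$. The fitness depends on this pair only through whether it is equal, and making it equal never lowers the fitness.

Let $E$ be the number of selected individuals in which the pair is equal. Condition on all equality indicators and on the ranking. Before clipping, the new value $M\nu'$ is a sum of $E$ independent signs with mean $\nu/\eta$. Likewise, $M\delta'$ is a sum of $M-E$ independent signs with mean $\delta/(1-\eta)$. Clipping does not increase $|\delta'|$, and it changes $\nu'$ by at most $2/M$.

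An individual with an unequal pair is selected with probability at most $M/N$, so $\mathbb E(M-E)\le M(1-\eta)$. The conditional standard deviation of $\delta'$ is at most $M^{-1/2}$. Thus $\mathbb E|\delta'|\le|\delta|+M^{-1/2}$, which is part 1).

For part 2), Markov's inequality and a union bound show that, with probability $1-o(1)$, all $|\delta_i|$ with $i>i_0$ stay below $M^{-1/8}$ for $RK$ generations. Call pair $i$ *ready* if all earlier pairs are settled and $|\delta|\le M^{-1/8}$. In that case $\eta\ge1/2-o(1)$, and an individual has $D\ge i$ with probability $(1-o(1))\eta$. Since $N\ge(1+\beta_0)M$, Chernoff bounds give

$$E\ge\min\{M,(1+\beta_0/2)\eta M\}\tag{11}$$

except with probability $e^{-\Omega(M)}$, which is negligible below.

Choose a constant $\nu_0\in[0.9,1)$ with $(1+\beta_0/2)(1+\nu_0^2)/2>1$. By (11), $E=M$ if $|\nu|\ge\nu_0$. If $|\nu|\le\nu_0$, then $E/(M\eta)\ge1+3\gamma$ for a constant $\gamma>0$. Let $B$ be a large constant. While the pair is ready, there are three cases.

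1) $|\nu|<B/\sqrt M$. Here $E\ge M/3$ and the signs have mean $o(1)$. By the Berry–Esseen theorem, $|\nu'|\ge B/\sqrt M$ with probability bounded below by a positive constant.

2) $B/\sqrt M\le|\nu|<\nu_0$. By Chebyshev's inequality, $|\nu'|\ge(1+\gamma)|\nu|$ after clipping, except with probability $1/(\gamma^2\nu^2M)$. Along successive steps, these failure probabilities sum to at most $(\gamma B)^{-2}\sum_{r\ge0}(1+\gamma)^{-2r}\le1/2$. If no step fails, $|\nu|$ reaches $\nu_0$ in $O(\log M)$ generations.

3) $|\nu|\ge\nu_0$. By symmetry let $\nu<0$, so that $r=(p+\bar p)/2\le1/20$. Since $E=M$, the two new frequencies coincide, and before clipping their mean is $p\bar p/\eta\le2r^2$. If $r\le\hat r\le1/20$ and $\hat r\ge k/(2M)$, Markov's inequality gives $r'\le\hat r/2$ except with probability $4\hat r$. Starting from $\hat r=1/20$, these probabilities sum to at most $2/5$. If no step fails, $r\le k/(2M)$ after $O(\log M)$ generations, and the pair is settled.

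So a ready pair, with probability bounded below by a positive constant, settles or ceases to be ready within $O(\log n)$ generations. By repetition, one of the two happens within $K$ generations with probability $1-e^{-\Omega(\log^2n)}$. By Lemma 8, with overwhelming probability no settled initial segment of pairs changes during the $RK$ generations. Together with the bound on the $\delta_i$, this excludes a loss of readiness. Induction on $i$ and a union bound prove part 2). ∎

## REFERENCES

[1] S.-C. Chen, "Scalability of estimation of distribution algorithms on allelic pairwise independent functions," Master's thesis, National Taiwan Univ., 2009.

[2] T. Chen, K. Tang, G. Chen, and X. Yao, "Analysis of computational time of simple estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 14, no. 1, pp. 1–22, 2010.

[3] D. J. Coffin and R. E. Smith, "Why is parity hard for estimation of distribution algorithms?" in *Proc. GECCO*, 2007.

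[4] D.-C. Dang, P. K. Lehre, and P. T. H. Nguyen, "Level-based analysis of the univariate marginal distribution algorithm," *Algorithmica*, vol. 81, 2019, arXiv:1807.10038.

[5] B. Doerr, "Probabilistic tools for the analysis of randomized optimization heuristics," in *Theory of Evolutionary Computation*. Springer, 2020.

[6] B. Doerr and M. S. Krejca, "A simplified run time analysis of the univariate marginal distribution algorithm on LeadingOnes," *Theor. Comput. Sci.*, vol. 851, 2021, arXiv:2004.04978.

[7] B. Doerr and M. S. Krejca, "The univariate marginal distribution algorithm copes well with deception and epistasis," *Evol. Comput.*, vol. 29, 2021, arXiv:2007.08277.

[8] B. Doerr and W. Zheng, "Sharp bounds for genetic drift in estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 24, 2020, arXiv:1910.14389.

[9] S. Droste, T. Jansen, and I. Wegener, "Upper and lower bounds for randomized search heuristics in black-box optimization," *Theory Comput. Syst.*, vol. 39, no. 4, pp. 525–544, 2006.

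[10] W. J. Ewens, *Mathematical Population Genetics I*, 2nd ed. Springer, 2004.

[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[12] P. K. Lehre and P. T. H. Nguyen, "Runtime analysis of the univariate marginal distribution algorithm under low selective pressure and prior noise," in *Proc. GECCO*, 2019, arXiv:1904.09239.

[13] P. K. Lehre and P. T. H. Nguyen, "On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help," in *Proc. FOGA*, 2019, arXiv:1907.12438.

[14] H. Mühlenbein and G. Paaß, "From recombination of genes to the estimation of distributions I. Binary parameters," in *Proc. PPSN IV*, 1996, pp. 178–187.

[15] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, pp. 838–856, 1993.

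[16] F. Neumann, D. Sudholt, and C. Witt, "Analysis of different MMAS ACO algorithms on unimodal functions and plateaus," *Swarm Intell.*, vol. 3, pp. 35–68, 2009.

[17] F. Neumann, D. Sudholt, and C. Witt, "The compact genetic algorithm struggles on Cliff functions," in *Proc. GECCO*, 2022.

[18] J. E. Rowe and D. Sudholt, "The choice of the offspring population size in the (1,λ) evolutionary algorithm," *Theor. Comput. Sci.*, vol. 545, pp. 20–38, 2014.

[19] B. Wallace, "Hard and soft selection revisited," *Evolution*, vol. 29, pp. 465–473, 1975.

[20] C. Witt, "Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax," *Algorithmica*, vol. 81, 2019, arXiv:1704.00026.
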